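\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the semiparametric bias expansion\\ in partial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f(x,s)$ be convex in a target variable $x$ for each value of a nuisance
variable $s$, and let $x_s$ be the partial minimizer. The main theorem of
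\citet{Sp25} states that $x_s$ is linear in $s$ up to an explicit quadratic
remainder. This paper derives the theorem, with the same constants in its
conclusions, from one Taylor expansion of the gradient and the intermediate
value theorem. One numerical condition of the theorem is too weak as printed.
We replace it by the exact threshold and give a counterexample for every choice
of parameters that is thereby excluded. The same argument yields linear
convergence of alternating minimization and sup-norm bounds for a perturbed
minimizer, also under corrected smallness conditions.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 90C31. Secondary 62F10.

\tableofcontents

\section{Introduction}

Let a smooth function $f(x,s)$ attain its minimum at $(x^*,s^*)$. Freezing the
second variable at a wrong value $s$ leads to the partial solution
\[
  x_s=\argmin_x f(x,s).
\]
How far is $x_s$ from $x^*$? Write $\cF_{xx},\cF_{xs},\cF_{ss}$ for the blocks
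of $\cF=\nabla^2f(x^*,s^*)$. The implicit function theorem suggests
\begin{equation}\label{eq:linear}
  x_s-x^*\approx-\cF_{xx}^{-1}\cF_{xs}(s-s^*).
\end{equation}
Theorem 2.5 of \citet{Sp25} bounds the error in \eqref{eq:linear} by an explicit,
dimension-free multiple of the squared distance between $s$ and $s^*$. It is the
central result of that paper, where it serves three purposes.

\medskip\noindent\textbf{Setup 1: Plug-in estimation.}
If $s$ is a pilot estimate of $s^*$, then $x_s-x^*$ is the
\emph{semiparametric bias} that the target inherits from the pilot.

\medskip\noindent\textbf{Setup 2: Alternating optimization.}
Minimizing in $s$ and in $x$ by turns composes two maps of the form
\eqref{eq:linear}. A bound on the remainder describes a region in which the
composition contracts.

\medskip\noindent\textbf{Setup 3: Sup-norm errors.}
Taking each coordinate in turn as the target gives entrywise information about
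a perturbed minimizer.

\medskip\noindent\textbf{Prior works.}
The only proof of the theorem known to us is the original one. It imports an
expansion for linearly perturbed convex problems (Theorem B.1 there) and applies
it to $f(\cdot,s)$ (Proposition 2.1). This expresses $x_s-x^*$ through an inverse
Hessian that depends on $s$. Five lemmas (2.7--2.11), including a set of matrix
perturbation inequalities, and a final decomposition then lead to
\eqref{eq:linear}. The imported expansion comes from a companion paper. Its
current version, \citet[Theorem 3.5]{Sp26}, has revised constants and uses a
scalar cubic to discuss their sharpness. Our counterexamples are built on the same
cubic.

The tools used below are classical. Comparing a nonlinear equation with a scalar
quadratic one is Kantorovich's majorant principle; see \citet{FS12} for an
exposition and \citet{Ku18} for related arguments in M-estimation. The closest
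result is the quantitative implicit function theorem of
\citet[Theorem 3.3]{JCB22}. It involves the same type of quadratic inequality as
our Lemma~\ref{L:major} and is proved by degree theory. It requires all derivative
bounds on a product of balls around the base point. So it does not cover the
present conditions, in which mixed derivatives are bounded only at $x=x^*$ and the
third derivative in $x$ only around the unknown point $x_s$. We deal with this by
the standard continuity method. Locating a convex minimizer by the values on a
small sphere is a familiar device; see \citet{HP93}. For earlier work on
alternating optimization see \citet{BH03} and \citet{AS15}. The sup-norm bound for
diagonally dominant matrices is in \citet{Va75}.

\medskip\noindent\textbf{Contribution of this paper.}

\smallskip\noindent\textbf{(1) A direct proof.}
We expand the equation $\nabla_xf(x_s,s)=0$ once, along the path
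$(x^*,s^*)\to(x^*,s)\to(x_s,s)$. The resulting inequality both localizes $x_s$ and
bounds the remainder. No Hessian at $s\ne s^*$ is inverted, so the matrix
perturbation bounds and the imported expansion are not needed. The only result we
quote is Banach's theorem on symmetric multilinear forms, which the original
paper also invokes.

\smallskip\noindent\textbf{(2) The exact range of validity.}
The theorem cannot be proved exactly as printed, because it is false on part of
its parameter range. In terms of the number $\delta$ from \eqref{eq:delta}, the
printed conditions allow values up to $8/9$. Within that range, the first
conclusion holds for all admissible $f$ if and only if $\delta\le2/3$, and the
second if and only if $\delta\le\sqrt6-2$. We therefore prove each conclusion, with
its original constant, for all parameter values at which it is true.

\smallskip\noindent\textbf{(3) The two applications.}
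The results on alternating optimization and on sup-norm accuracy each follow in a
few lines. Their printed smallness conditions also need a correction. For these
two results we do not claim that our conditions are optimal.

\medskip\noindent\textbf{Organization of the paper.}
Section~\ref{S:partial} contains the main theorem and its converse.
Sections~\ref{S:AO} and~\ref{S:sup} treat the applications, and
Appendix~\ref{S:examples} gives the counterexamples for them. Each section states
its results first and ends with the proofs.

\section{Partial and marginal optimization}\label{S:partial}

This section makes \eqref{eq:linear} quantitative. The notation and the smoothness
conditions are those of \citet{Sp25}.

\subsection{Smoothness conditions}

Let $\|\cdot\|$ denote the Euclidean norm and its operator norm. Given any norm
$\|\cdot\|_\circ$ on $\R^q$, a symmetric positive definite matrix $H$, and
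$r_\circ>0$, put
\[
  \cS=\{s\in\R^q:\ \|H(s-s^*)\|_\circ\le r_\circ\}.
\]
The function $f$ is three times differentiable, and $(x^*,s^*)$ minimizes it over
$\R^p\times\cS$. Write $f_s=f(\cdot,s)$ and $F=\cF_{xx}$. Fix a radius $r$ and a
symmetric positive definite matrix $D$ with $D^2\le F$. Then
\begin{equation}\label{eq:DF}
  \|Du\|\le\|F^{1/2}u\|,\qquad \|F^{-1/2}u\|\le\|D^{-1}u\|,\qquad u\in\R^p .
\end{equation}
The following conditions are imposed for all $s\in\cS$, $z\in\R^p$, and
$w\in\R^q$.

\begin{description}
\item[$(\cC)$] \emph{The function $f_s$ is convex and has exactly one minimizer
$x_s$.}
\item[$(\cT^*_{3|s})$] \emph{Whenever $\|D(x-x_s)\|\le r$,}
\[
  |\langle\nabla^3_{xxx}f(x,s),z^{\otimes3}\rangle|\le\tau_3\|Dz\|^3 .
\]
\item[$(\cT^*_{3,\cS})$] \emph{The mixed derivatives at $x^*$ obey}
\begin{align*}
  |\langle\nabla^3_{xxs}f(x^*,s),z^{\otimes2}\otimes w\rangle|
    &\le\tau_{21}\|Dz\|^2\,\|Hw\|_\circ ,\\
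  |\langle\nabla^3_{xss}f(x^*,s),z\otimes w^{\otimes2}\rangle|
    &\le\tau_{12}\|Dz\|\,\|Hw\|_\circ^2 .
\end{align*}
\end{description}

Condition $(\cC)$ is weaker than the strong convexity assumed in the original.
By \citet{Ba38}, every symmetric $k$-linear form $L$ on a Euclidean space satisfies
\[
  \sup_{\|z_1\|=\dots=\|z_k\|=1}|L(z_1,\dots,z_k)|=\sup_{\|z\|=1}|L(z,\dots,z)| .
\]
Applied with the norm $\|D\cdot\|$ and $k=2,3$, this allows the copies of $z$ in the
conditions to be different vectors.

\subsection{Semiparametric bias. The main theorem}

Define
\[
  \rho_*=\sup_{\|w\|_\circ\le1}\|D^{-1}\cF_{xs}H^{-1}w\|,\qquad
  \omega=\tau_{21}r_\circ ,
\]
and, for $\omega<1$,
\begin{equation}\label{eq:const}
  \rho_\circ=\frac{3}{2(1-\omega)}\Bigl(\rho_*+\frac{\tau_{12}r_\circ}{2}\Bigr),
  \qquad
  \tau_\circ=\frac1{1-\omega}\Bigl(\rho_*\tau_{21}+\frac{\tau_{12}}2
      +\frac{\rho_\circ^2\tau_3}{3}\Bigr).
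\end{equation}
These are the original constants. We add one more:
\begin{equation}\label{eq:delta}
  \delta=\frac{\rho_\circ\tau_3r_\circ}{1-\omega}.
\end{equation}

\begin{theorem}\label{T:main}
Suppose that
\begin{itemize}
\item $(\cC)$, $(\cT^*_{3|s})$, and $(\cT^*_{3,\cS})$ hold with $D^2\le F$;
\item $\omega<1$, $\ r\ge\rho_\circ r_\circ$, and $\delta\le2/3$.
\end{itemize}
Then for every $s\in\cS$
\begin{equation}\label{eq:conc}
  \|D(x_s-x^*)\|\le\rho_\circ\|H(s-s^*)\|_\circ .
\end{equation}
If $\delta\le\sqrt6-2$, then also, for every linear map $Q$ on $\R^p$,
\begin{equation}\label{eq:exp}
  \bigl\|Q\{x_s-x^*+F^{-1}\cF_{xs}(s-s^*)\}\bigr\|
  \le\|QF^{-1}D\|\;\tau_\circ\,\|H(s-s^*)\|_\circ^2 .
\end{equation}
For $\sqrt6-2<\delta\le2/3$, bound \eqref{eq:exp} holds with $\rho_\circ^2\tau_3/2$
in place of $\rho_\circ^2\tau_3/3$ in the definition of $\tau_\circ$.
\end{theorem}

\subsection{The range of validity}

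Theorem 2.5 of \citet{Sp25} asserts \eqref{eq:conc} and \eqref{eq:exp} under the
numerical conditions
\begin{equation}\label{eq:printed}
  \omega\le1/4,\qquad r\ge\rho_\circ r_\circ,\qquad\rho_\circ\tau_3r_\circ\le2/3 .
\end{equation}
The next result shows that Theorem~\ref{T:main} contains every valid case of that
assertion.

\begin{proposition}\label{P:exact}
Let numbers $\rho_*,\tau_3,\tau_{12},\tau_{21}\ge0$ and $r,r_\circ>0$ satisfy
\eqref{eq:printed} and $\delta>\sqrt6-2$. There is a function $f$ on $\R^2$ such
that
\begin{itemize}
\item $f$ has a unique minimizer on $\R\times\cS$, and $f_s$ is strongly convex
for $s\in\cS$;
\item $|\cF_{xs}|=\rho_*$, and $(\cT^*_{3|s})$, $(\cT^*_{3,\cS})$ hold with the given
numbers and $D=H=F=1$;
\item \eqref{eq:exp} fails, and if $\delta>2/3$, then \eqref{eq:conc} fails too.
\end{itemize}
\end{proposition}

\begin{remark}
Since $\frac34(\sqrt6-2)>\frac13$, the printed theorem becomes correct as soon as the
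number $2/3$ in \eqref{eq:printed} is changed to $1/3$.
\end{remark}

\subsection{Partial optimization. Proofs}

Shift the variables so that $x^*=0$ and $s^*=0$, and put
\begin{equation}\label{eq:Phi}
  \Phi(R,h)=\frac{\tau_3}2R^2+\tau_{21}Rh+\frac{\tau_{12}}2h^2 .
\end{equation}

\begin{lemma}\label{L:major}
Assume $(\cC)$, $(\cT^*_{3,\cS})$, and $(\cT^*_{3|s})$, where the ball in the last
condition may be centred either at $x_s$ or at $x^*$. For $s\in\cS$, set
$h=\|Hs\|_\circ$ and $a=\|F^{-1/2}\cF_{xs}s\|$. If $R\in[0,r]$ satisfies
$a+\Phi(R,h)\le R$, then
\[
  \|F^{1/2}x_s\|\le R,\qquad\|D^{-1}(Fx_s+\cF_{xs}s)\|\le\Phi(R,h).
\]
\end{lemma}

\begin{proof}
\emph{Expansion.} For $g=\nabla_xf$, we have $g(0,0)=0$ and
\begin{align*}
  g(x,s)-Fx-\cF_{xs}s
  &=\{g(x,s)-g(0,s)-\nabla^2f_s(0)x\}\\
  &\quad+\{\nabla^2f_s(0)-F\}x+\{g(0,s)-\cF_{xs}s\}.
\end{align*}
Take the scalar product with any $z$ such that $\|Dz\|=1$. By Taylor's formula, the
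three terms become
\begin{gather*}
  \tfrac12\langle\nabla^3_{xxx}f(t_1x,s),z\otimes x\otimes x\rangle,\qquad
  \langle\nabla^3_{xxs}f(0,t_2s),z\otimes x\otimes s\rangle,\\
  \tfrac12\langle\nabla^3_{xss}f(0,t_3s),z\otimes s\otimes s\rangle
\end{gather*}
for some $t_1,t_2,t_3\in[0,1]$. Hence
\begin{equation}\label{eq:taylor}
  \|D^{-1}\{g(x,s)-Fx-\cF_{xs}s\}\|\le\Phi(\|Dx\|,\|Hs\|_\circ),\qquad s\in\cS,
\end{equation}
provided that the $\tau_3$-bound for $f_s$ holds on the segment $[0,x]$. With either
centre, this is so when $x=x_s$ and $\|Dx_s\|\le r$. As $g(x_s,s)=0$, the second
claim follows from the first.

\emph{Localization.} If $a=\tau_{12}h^2=0$, the estimate of the third term gives
$g(0,s)=0$, so $x_s=0$. Assume therefore that $a+\tau_{12}h^2>0$.

The map $s\mapsto x_s$ is continuous. Indeed, $f_s$ is strictly larger on a sphere
$\|x-x_s\|=\varepsilon$ than at its centre. By compactness the same holds for
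$f_{s'}$ when $s'$ is near $s$, and convexity then puts $x_{s'}$ inside the sphere.

So if $\|F^{1/2}x_s\|>R$, then $\|F^{1/2}x_{ts}\|=R$ for some $t\in[0,1)$, because
$x_{ts}=0$ at $t=0$. Now \eqref{eq:taylor} at the point $(x_{ts},ts)$ and
\eqref{eq:DF} give the contradiction
\[
  R\le ta+\|D^{-1}(Fx_{ts}+t\cF_{xs}s)\|\le ta+\Phi(R,th)<a+\Phi(R,h)\le R .
  \qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{T:main}.}
It remains to choose $R$. Take $\gamma=1/3$ if $\delta\le\sqrt6-2$, and $\gamma=1/2$
otherwise. In both cases $(2/3+\gamma\delta)^2\le2\gamma\le1$. Define
\[
  \tau=\frac{\rho_*\tau_{21}+\tau_{12}/2+\gamma\rho_\circ^2\tau_3}{1-\omega},
  \qquad\lambda=\rho_*+\tau r_\circ ,
\]
so that $\tau$ is the constant claimed in \eqref{eq:exp}. Substitution gives
\begin{equation}\label{eq:lambda}
  \lambda=\frac{\rho_*+\tau_{12}r_\circ/2+\gamma\rho_\circ^2\tau_3r_\circ}{1-\omega}
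  =\Bigl(\frac23+\gamma\delta\Bigr)\rho_\circ .
\end{equation}
Thus $\lambda^2/2\le\gamma\rho_\circ^2$, and
\begin{equation}\label{eq:key}
  \lambda\le\rho_\circ,\qquad
  \Phi(\lambda,1)\le\gamma\rho_\circ^2\tau_3+(\rho_*\tau_{21}+\omega\tau)
     +\frac{\tau_{12}}2=\tau .
\end{equation}
Let $R=\lambda h$. Then $R\le\rho_\circ h\le r$. Also $a\le\rho_*h$ by \eqref{eq:DF},
so $a+\Phi(R,h)\le\rho_*h+\tau h^2\le R$. Lemma~\ref{L:major} yields
$\|Dx_s\|\le\rho_\circ h$ and $\|D^{-1}(Fx_s+\cF_{xs}s)\|\le\tau h^2$. Multiplying the
last vector by $QF^{-1}D$ gives \eqref{eq:exp}. \qed

\begin{remark}
The estimates of the second and third terms in the expansion correspond to
Lemmas 2.7 and 2.10 of \citet{Sp25}. The saving comes from adding the three errors
before solving for $x_s$.
\end{remark}

\paragraph{Proof of Proposition~\ref{P:exact}.}
For $b>0$ and $m\in(0,1)$, define $\varphi_{b,m}$ by
$\varphi_{b,m}(0)=\varphi_{b,m}'(0)=0$ and
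\begin{equation}\label{eq:phi}
  \varphi_{b,m}''=\bigl(x\mapsto\max\{1-bx,\,m\}\bigr)*\eta ,
\end{equation}
where $\eta$ is a smooth even probability density with sufficiently small support.
The convolution changes the function only near the kink. Moreover,
$\varphi_{b,m}''\ge m$ and $|\varphi_{b,m}'''|\le b$.

As $\delta>0$, both $\tau_3$ and $\rho_\circ$ are positive. Take
$\varphi=\varphi_{\tau_3,\,0.3}$, so that $\varphi'(x)=x-\tau_3x^2/2$ for
$\tau_3x\le2/3$, and put
\[
  f(x,s)=\varphi(x)-\frac{\tau_{21}}2\,sx^2
     -\Bigl(\rho_*s+\frac{\tau_{12}}2s^2\Bigr)x+Cs^2 .
\]
For $|s|\le r_\circ$, the condition $\omega\le1/4$ gives $f_s''\ge1/20$ and
\[
  f(x,s)\ge x^2/40-(\rho_*+\tau_{12}r_\circ/2)\,|sx|+Cs^2 .
\]
For large $C$ the origin is therefore the unique minimizer. The second item of the
proposition is immediate.

Let $s=r_\circ$ and write $x_s=\theta\rho_\circ r_\circ$. Here $\theta>0$ because
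$f_s'(0)<0$. If $\theta\le1$, then $\tau_3x_s\le2/3$ by \eqref{eq:printed}, and the
equation $f_s'(x_s)=0$, divided by $(1-\omega)\rho_\circ r_\circ$, reads
\begin{equation}\label{eq:theta}
  \theta=\frac23+\frac{\delta\theta^2}2,\qquad\text{that is,}\qquad
  \delta=\psi(\theta):=\frac{2(\theta-2/3)}{\theta^2}.
\end{equation}
The function $\psi$ increases on $(0,1]$. Bound \eqref{eq:conc} says that
$\theta\le1$, so it forces $\delta\le\psi(1)=2/3$.

Suppose that \eqref{eq:exp} holds with $Q=1$. Then
$x_s\le(\rho_*+\tau_\circ r_\circ)r_\circ$. By the identity \eqref{eq:lambda} with
$\gamma=1/3$, this means $\theta\le2/3+\delta/3$, which is below $1$ since
$\delta\le8/9$. Comparison with \eqref{eq:theta} gives $\theta^2\le2/3$. Hence
$\delta\le\psi(\sqrt{2/3})=\sqrt6-2$, contrary to the assumption. \qed

\medskip
For a numerical instance, take $\rho_*=r_\circ=1$, $r=3/2$, $\tau_{12}=\tau_{21}=0$,
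and $\tau_3=4/9$. Then \eqref{eq:printed} holds and $x_s=3/2$ at $s=1$. The left side
of \eqref{eq:exp} equals $1/2$ and the right side equals $1/3$.

\section{Alternating optimization}\label{S:AO}

This section applies Lemma~\ref{L:major} to the iteration
\[
  s_t=\argmin_sf(x_{t-1},s),\qquad x_t=\argmin_xf(x,s_t),\qquad t\ge1 .
\]
Let $(x^*,s^*)$ minimize $f$, let $D^2\le\cF_{xx}$ and $H^2\le\cF_{ss}$, and put
\[
  \cX=\{x:\|D(x-x^*)\|\le r_x\},\qquad\cS=\{s:\|H(s-s^*)\|\le r_s\}.
\]
Take $\|\cdot\|_\circ=\|\cdot\|$ and $\tau_{21}=\tau_{12}$.

\begin{description}
\item[$(\cT^*_{3,\cX,\cS})$] \emph{For $s\in\cS$ and $x\in\cX$, the functions
$f(\cdot,s)$ and $f(x,\cdot)$ are convex with unique minimizers, and for all $z,w$}
\[
  |\langle\nabla^3_{xxx}f(x,s),z^{\otimes3}\rangle|\le\tau_3\|Dz\|^3,\qquad
  |\langle\nabla^3_{sss}f(x,s),w^{\otimes3}\rangle|\le\tau_3\|Hw\|^3 .
\]
\emph{Both bounds of $(\cT^*_{3,\cS})$ hold at the points $(x^*,s)$ and $(x,s^*)$.}
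\end{description}

Compute $\rho_*,\omega,\rho_\circ,\tau_\circ,\delta$ by the formulas of
Section~\ref{S:partial} with $r_\circ=\max\{r_x,r_s\}$. Also put
$P=\cF_{xx}^{-1/2}\cF_{xs}\cF_{ss}^{-1/2}$, so that $\|P\|\le\rho_*$.

\begin{theorem}\label{T:AO}
Let $x_0\in\cX$ and $d=\|D(x_0-x^*)\|$. Suppose that
\begin{itemize}
\item $(\cT^*_{3,\cX,\cS})$ holds, $\omega<1$, and $\delta\le\sqrt6-2$;
\item $r_x\ge\rho_\circ^2d$ and $r_s\ge\rho_\circ d$;
\item $\|PP^\top\|+(1+\rho_\circ^2)\,\tau_\circ d\le\varrho<1$.
\end{itemize}
Then the iterates stay in $\cX\times\cS$, and for all $t\ge1$
\[
  \|\cF_{xx}^{1/2}(x_{t+1}-x^*)\|\le\varrho\,\|\cF_{xx}^{1/2}(x_t-x^*)\| .
\]
\end{theorem}

\begin{remark}
This is Theorem 3.2 of \citet{Sp25} with $\delta\le\sqrt6-2$ in place of
$\rho_\circ\tau_3r_\circ\le2/3$. Under the printed condition the iteration can stall
away from the minimizer; see Appendix~\ref{S:examples}.
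\end{remark}

\paragraph{Proof of Theorem~\ref{T:AO}.}
Lemma~\ref{L:major} applies to the $x$-updates with $r=r_x$ and, after exchanging
the variables, to the $s$-updates with $r=r_s$. Both radii are at least
$\rho_\circ d$, because $r_x\ge\max\{1,\rho_\circ^2\}\,d$. By \eqref{eq:key}, the number
$\lambda=\rho_*+\tau_\circ r_\circ$ satisfies $\lambda\le\rho_\circ$ and
$\Phi(\lambda,1)\le\tau_\circ$. Denote the successive errors by
\[
  y_{2t-1}=\|\cF_{ss}^{1/2}(s_t-s^*)\|,\qquad y_{2t}=\|\cF_{xx}^{1/2}(x_t-x^*)\| .
\]
In the first update, $h=d$ and $a+\Phi(\lambda d,d)\le\rho_*d+\tau_\circ d^2\le\lambda d$.
The lemma gives $y_1\le\lambda d\le\rho_\circ d$.

Put $\mu=\|P\|+\tau_\circ\rho_\circ d$. Then $\mu\le\lambda$, and
$2\rho_\circ\le1+\rho_\circ^2$ together with $\|P\|\le\sqrt\varrho<1$ gives
\[
  \mu\le\|P\|+\frac{\varrho-\|P\|^2}2\le\sqrt\varrho .
\]
If $y_k\le\rho_\circ d$, the current iterate lies in its ball. The next update has
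$h\le y_k$ and $a\le\|P\|y_k$, so
\[
  a+\Phi(\mu y_k,h)\le\|P\|y_k+\tau_\circ y_k^2\le\mu y_k\le\rho_\circ d .
\]
The lemma gives $y_{k+1}\le\mu y_k$. By induction this holds for every $k\ge1$, and
$\mu^2\le\varrho$. \qed

\section{Sup-norm expansions}\label{S:sup}

This section applies \eqref{eq:taylor} coordinatewise. Let $f$ be strongly convex and
three times differentiable on $\R^p$, with minimizer $\upsilon^*$, and let
$\upsilon^\circ$ minimize $f(\upsilon)+\langle A,\upsilon\rangle$. With
$\cF=\nabla^2f(\upsilon^*)$ and $D_j^2=\cF_{jj}$, define
\[
  \cD=\diag(D_1,\dots,D_p),\qquad B=\cD^{-1}\cF\cD^{-1},\qquad
  \zeta=\|\cD^{-1}A\|_\infty .
\]
Let $\rho_*$ and $\nu^{-1}$ be the operator norms of $B-I$ and $B^{-1}$ on
$(\R^p,\|\cdot\|_\infty)$. For each $j$ write $\upsilon=(\upsilon_j,s_j)$, and let $H_j$
be $\cD$ without its $j$th row and column.

\begin{description}
\item[$(\cT^*_\infty)$] \emph{For all $j$, all $w\in\R^{p-1}$, and all $\upsilon$ with
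$\|\cD(\upsilon-\upsilon^*)\|_\infty\le r_\infty$,}
\begin{align*}
  |\nabla^3_{\upsilon_j\upsilon_j\upsilon_j}f(\upsilon)|&\le\tau_3D_j^3,\\
  |\langle\nabla^3_{\upsilon_j\upsilon_js_j}f(\upsilon_j^*,s_j),w\rangle|
     &\le\tau_{21}D_j^2\,\|H_jw\|_\infty,\\
  |\langle\nabla^3_{\upsilon_js_js_j}f(\upsilon_j^*,s_j),w^{\otimes2}\rangle|
     &\le\tau_{12}D_j\,\|H_jw\|_\infty^2 .
\end{align*}
\end{description}

\begin{theorem}\label{T:sup}
Put $T=\tau_3/2+\tau_{21}+\tau_{12}/2$. Suppose that
\begin{itemize}
\item $(\cT^*_\infty)$ holds and $\rho_*<1$;
\item $R\in[0,r_\infty]$ satisfies $\zeta+TR^2\le(1-\rho_*)R$.
\end{itemize}
Then
\begin{align*}
  \|\cD(\upsilon^\circ-\upsilon^*)\|_\infty&\le R,\\
  \|\cD^{-1}\{\cF(\upsilon^\circ-\upsilon^*)+A\}\|_\infty&\le TR^2,\\
  \|\cD(\upsilon^\circ-\upsilon^*)+\cD^{-1}A\|_\infty
     &\le\nu^{-1}\bigl(\|(B-I)\cD^{-1}A\|_\infty+TR^2\bigr).
\end{align*}
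\end{theorem}

\begin{remark}
Theorems 4.1 and 4.2 of \citet{Sp25} state these bounds with
$r_\infty=3\zeta/(1-\rho_*)$ in place of $R$ and $\tau_c\zeta^2$ in place of $TR^2$.
Dropping nonnegative terms from the definition of $\tau_c$ given there, and then
minimizing over $\rho_*$, shows that
\[
  (1-\rho_*)^2\tau_c\ge\Bigl\{2(1-\rho_*)^2+\frac{27}4\rho_*^2\Bigr\}\tau_3
     +9\Bigl(\tau_{21}+\frac{\tau_{12}}2\Bigr)\ge\frac{108}{35}\,T\ge\frac{49}{16}\,T .
\]
So $R=\frac74\zeta/(1-\rho_*)$ has $TR^2\le\tau_c\zeta^2$, and Theorem~\ref{T:sup} gives
all three printed bounds whenever $\tau_c\zeta\le3/4$. The printed smallness
conditions are not sufficient; see Appendix~\ref{S:examples}.
\end{remark}

\paragraph{Proof of Theorem~\ref{T:sup}.}
We may assume $\zeta>0$. For $t\in[0,1]$, let $\upsilon(t)$ minimize
$f+t\langle A,\cdot\rangle$, and put $v_t=\cD\{\upsilon(t)-\upsilon^*\}$. Then $v_0=0$, and
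$v_t$ is continuous in $t$ by strong convexity. Apply \eqref{eq:taylor} with each
coordinate as the target. Since $\nabla f(\upsilon(t))=-tA$ and $T=\Phi(1,1)$,
\begin{equation}\label{eq:supres}
  \|Bv_t+t\cD^{-1}A\|_\infty\le T\|v_t\|_\infty^2
  \qquad\text{whenever }\|v_t\|_\infty\le r_\infty .
\end{equation}
If $\|v_1\|_\infty>R$, then $\|v_t\|_\infty=R$ for some $t<1$, and
\[
  (1-\rho_*)R\le\|Bv_t\|_\infty\le t\zeta+TR^2<(1-\rho_*)R,
\]
which is impossible. This proves the first bound. The second is \eqref{eq:supres}
at $t=1$. The third follows from
$B(v_1+\cD^{-1}A)=(Bv_1+\cD^{-1}A)+(B-I)\cD^{-1}A$. \qed

\appendix
\section{Counterexamples for the two applications}\label{S:examples}

This appendix shows that the smallness conditions in Sections~\ref{S:AO}
and~\ref{S:sup} had to differ from the printed ones. Both examples use
$\varphi_{b,m}$ from \eqref{eq:phi}. For $x$ beyond the kink,
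\begin{equation}\label{eq:slope}
  \varphi_{b,m}'(x)\approx mx+\frac{(1-m)^2}{2b},
\end{equation}
with an error that tends to zero as the support of $\eta$ shrinks.

\paragraph{Alternating optimization.}
Let $\varphi(x)=\varphi_{8/3,\,0.26}(x)+C(|x|-1)_+^4$ and
\[
  f(x,s)=\varphi(x)+\varphi(s)-(x^2s+xs^2)/8 .
\]
Since $\varphi_{8/3,\,0.26}(x)\ge0.13x^2$, a large $C$ ensures $\varphi(x)>|x|^3/8$ for
$x\ne0$. As $x^2s+xs^2\le|x|^3+|s|^3$, the origin is the unique minimizer of $f$.
Condition $(\cT^*_{3,\cX,\cS})$ holds, with strongly convex partial problems, for
$D=H=r_x=r_s=1$, $\tau_3=8/3$, and $\tau_{12}=1/4$. Here
\[
  P=0,\qquad\omega=\rho_\circ=1/4,\qquad\tau_\circ=13/54,\qquad
  \rho_\circ\tau_3r_\circ=2/3 .
\]
So the conditions of Theorem 3.2 of \citet{Sp25} hold for every $x_0\in[-1,1]$.
However, $\varphi'(x)>3x^2/8$ for small $x>0$, while $\varphi'(1)\approx0.363<3/8$ by
\eqref{eq:slope}. Thus $\varphi'(x_0)=3x_0^2/8$ for some $x_0\in(0,1)$. The gradient of
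$f$ vanishes at $(x_0,x_0)$, and the iteration started at $x_0$ never moves.

\paragraph{Sup-norm bounds.}
Let $\varphi=\varphi_{1/4,\,0.45}$, $A=-(1,1)^\top$, and
\[
  f(\upsilon)=\varphi(\upsilon_1)+\varphi(\upsilon_2)-0.4\,\upsilon_1\upsilon_2 .
\]
This function is strongly convex, with $\upsilon^*=0$, $\cD=I$, $\rho_*=0.4$,
$\zeta=1$, $\tau_3=1/4$, and $\tau_{12}=\tau_{21}=0$. The constants of Theorem 4.1 of
\citet{Sp25} are then
\[
  \alpha_0=2\tau_3\zeta=1/2,\qquad\alpha_2=\tfrac34\rho_*^2\tau_3\zeta=0.03 .
\]
They meet its requirements $\alpha_0\le1/2$ and
$4\alpha_2(1+\alpha_0)\le(1-\rho_*)^2$, so that theorem predicts
$\|\upsilon^\circ\|_\infty\le5$. By symmetry $\upsilon^\circ=(v,v)$, where
$\varphi'(v)-0.4v=1$. The left side increases in $v$, and by \eqref{eq:slope} it is
about $0.855$ at $v=5$. Hence $v>5$.

\end{document}
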